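# Sparse regression with arbitrarily many clusters of correlated predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an $s$-sparse $\beta$ from $y=X\beta+u$ when the columns of $X\in\mathbb R^{n\times p}$ are drawn independently from $q$ spherical caps. Ghorbani and Yılmaz proved that $n\ge q+Cs\log(ep/s)$ observations suffice if the centres of the caps are known. We give a polynomial-time algorithm that retains this guarantee and also succeeds when $n\ge C\rho^{-1}s\log(ep/s)$, where $\rho$ is the smallest cap radius. The number and positions of the caps are then arbitrary. Basis pursuit can require $\rho^{-2}$ in place of $\rho^{-1}$, and a lower bound for low-degree polynomials matches our sample size up to a constant factor. For disjoint caps of equal radius containing $Cs$ columns each, neither the centres nor the clusters need to be known.

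## 1. Introduction

The problem addressed in this paper is:
$$\text{recover }\beta\text{ from }y=X\beta+u. \tag{1}$$
Here $X\in\mathbb R^{n\times p}$ is given, $u$ is arbitrary noise, $\beta$ is exactly or nearly $s$-sparse, and $s\le n\le p$. Basis pursuit and greedy methods solve (1) when $X$ has the restricted isometry property (RIP). That property fails once two columns are nearly parallel.

Ghorbani and Yılmaz [7] modelled such designs by drawing each column uniformly from one of $q$ spherical caps. Their clustering removal algorithm (CRA) projects away the span of the centres, renormalizes, and applies basis pursuit. Their main result [7, Theorem 10] assumes known centres and gives uniform, stable recovery when
$$n\ge q+Cs\log(ep/s). \tag{2}$$
Every cluster costs one observation. If the centres span $\mathbb R^n$, the projection erases all the data.

Other approaches pay in different ways.

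- For Gaussian designs with $q$ unknown latent factors, the rescaled Lasso of Kelner, Koehler, Meka and Rohatgi [9] uses $O((s^2+q)\log p)$ observations.
- Aigner-Horev, Hefetz and Trushkin [1] analyse basis pursuit on an arbitrary matrix plus a general random perturbation. For unit columns perturbed by vectors of length $\rho$, their condition asks for at least a multiple of $\rho^{-2}s\log p$ observations. The restricted eigenvalue bound of [13] has the same order for Gaussian designs with unit variances and least eigenvalue $\rho^2$.
- Chandrasekaran, Meka and Stavropoulos [5] allow arbitrary designs, but require the support of $\beta$ to be random.

We prove that, in the model of [7] and with the same information, all $s$-sparse vectors can be recovered stably in polynomial time as soon as
$$n\ge\min\Big\{\,q+Cs\log\frac{ep}{s},\ \ \frac{C}{\rho}\,s\log\frac{ep}{s}\Big\}. \tag{3}$$
The second term does not involve $q$, which may be as large as $p$. Its dependence on $\rho$ is quadratically better than that of basis pursuit.

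The method is to remove a convex hull of the centres instead of their span. We add Gaussian noise to $y$, subtract the nearest point of the hull, and correlate the residual with the deviations of the columns from their centres. The added noise prevents the hull from absorbing the part of $y$ that comes from these deviations. After rescaling, noise of length about $\rho^{-1}\sqrt{s\log(ep/s)/n}$ is enough. Correlation then damps it by a factor $\sqrt{s\log(ep/s)/n}$, and the product of these two quantities explains (3).

Several ingredients are borrowed. Correlating a Lasso residual with decorrelated predictors is the idea of the debiased Lasso; see Javanmard and Montanari [8]. We split a Gaussian matrix as Plan and Vershynin [12] do for nonlinear observations. The outer loop is iterative hard thresholding [3] with a shrinking radius as in [10]. The new step is the uniform estimate in Theorem 4.

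Section 2 collects background and Section 3 describes the algorithm. Section 4 proves the main result (Theorem 7 and Corollary 8) and a version for unknown centres (Theorem 9). Section 5 gives the lower bounds.

## 2. Notations and Background

We write $\|\cdot\|$ for the Euclidean norm, $B$ for its unit ball, $A_i$ for the $i$th column of $A$, and $\Pi_H$ for the orthogonal projection onto a subspace $H$. For a closed convex set $K$, the nearest-point map is $P_K$. Both $P_K$ and $I-P_K$ are 1-Lipschitz. Throughout,
$$\Lambda:=\log(ep/s),$$
so that $\log p\le s\Lambda$.

The algorithm uses a sufficiently small absolute constant $\varepsilon>0$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants that do not depend on $\varepsilon$. The absolute constants $C,c$ in the final statements are chosen after $\varepsilon$.

### 2.1. Sparse vectors

Let $x^{\{k\}}$ keep the $k$ entries of $x$ of largest magnitude, and put $\sigma_k(x)_{\ell_1}=\|x-x^{\{k\}}\|_1$. Let $\Sigma$ be the set of $4s$-sparse vectors in $\mathbb R^p$ of norm at most one. For a vector $x$ and a matrix $F$, define
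$$\|x\|_\Sigma=\max_{v\in\Sigma}\langle v,x\rangle=\|x^{\{4s\}}\|,\qquad [F]=\max_{v\in\Sigma}\|Fv\|.$$
We use the standard inequalities
$$\|F^Ta\|_\Sigma\le[F]\|a\|,\qquad \|Fh\|\le[F]\Big(\|h\|+\frac{\|h\|_1}{\sqrt s}\Big),\qquad \|x-x^{\{2s\}}\|\le\frac{\sigma_s(x)_{\ell_1}}{\sqrt s}. \tag{4}$$
The first follows by duality. The other two follow by sorting the entries into blocks of size $s$.

### 2.2. Gaussian random matrices

A matrix or vector with $m$ rows is *normalized Gaussian* if its entries are independent $N(0,1/m)$. For a bounded set $U$ and a standard Gaussian vector $g$, put $w(U)=\mathbb E\sup_{x\in U}\langle g,x\rangle$ and $\operatorname{rad}U=\sup_{x\in U}\|x\|$. The following facts are classical; see [6, 14].

**Theorem 1.**

(i) *(Concentration.) If $f$ is $\ell$-Lipschitz, then $\mathbb P(f(g)>\mathbb Ef(g)+\ell t)\le e^{-t^2/2}$ and $\operatorname{Var}f(g)\le\ell^2$. For $k$ such functions, $\mathbb E\max_jf_j(g)\le\max_j\mathbb Ef_j(g)+\ell\sqrt{2\log k}$.*

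(ii) *(Sudakov–Fernique.) If $F$ is a 1-Lipschitz map, then $w(F(U))\le w(U)$.*

(iii) *(Chevet.) If $\Gamma$ has independent $N(0,1)$ entries, then*
$$\mathbb E\sup_{x\in U,\,v\in U'}\langle x,\Gamma v\rangle\le w(U)\operatorname{rad}U'+w(U')\operatorname{rad}U.$$

(iv) $w(\Sigma)\lesssim\sqrt{s\Lambda}$.

## 3. Assumptions and the Algorithm

**Assumption 1.** The columns of $X$ are independent.

**Assumption 2.** There are unit vectors $z_1,\dots,z_q$ and labels $j(i)\in\{1,\dots,q\}$ such that the law of $X_i$ is invariant under all orthogonal maps fixing $z_{j(i)}$. Almost surely, $X_i$ is not a multiple of $z_{j(i)}$.

The main example is the *cap model* of [7], in which $X_i$ is uniform on the unit vectors within angle $\Theta_{j(i)}$ of $z_{j(i)}$. We call $\rho_j=\sin\min(\Theta_j,\pi/2)$ the radius of cap $j$. The angle $\theta_i$ between $X_i$ and its centre satisfies
$$\mathbb P(\sin\theta_i\le t\rho_{j(i)})\le 2t^{n-1}\qquad(0\le t\le1). \tag{5}$$
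Indeed, for a cap contained in a hemisphere, $\sin\theta_i$ has density proportional to $x^{n-2}(1-x^2)^{-1/2}$ on $[0,\rho_{j(i)}]$, and rescaling $x$ gives the bound $t^{n-1}$. The uniform law on a larger cap is at most twice the uniform law on the sphere.

Fix a subspace $V\subset\mathbb R^n$, which may depend on the centres. Put $H=V^\perp$ and $m=\dim H\ge2$, and identify $H$ with $\mathbb R^m$. With $H_i=(V+\mathbb Rz_{j(i)})^\perp$, define a diagonal matrix $N$ and two $m\times p$ matrices by
$$N_{ii}=\|\Pi_{H_i}X_i\|,\qquad \widetilde X_i=\frac{\Pi_{H_i}X_i}{N_{ii}},\qquad M_i=\frac{(\Pi_H-\Pi_{H_i})X_i}{N_{ii}}.$$
Almost surely $N_{ii}>0$. Projecting (1) onto $H$ gives
$$\tilde y=A\gamma+\tilde u,\qquad A=M+\widetilde X,\quad \gamma=N\beta,\quad \tilde y=\Pi_Hy,\quad \tilde u=\Pi_Hu. \tag{6}$$

---

**Algorithm 1: Soft Clustering Removal Algorithm (SCRA)**

*Input:* $X$, $y$, the centres and labels, $V$, $s$, and a number of iterations $J$.

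**Step 1.** Compute $N,M,\widetilde X,\tilde y$ and $L=\max_i\|M_i\|$.

**Step 2.** Put $b=1+L\sqrt{s\Lambda/m}$ and $\tau=b/\varepsilon$. Draw one normalized Gaussian vector $\xi\in\mathbb R^m$, and define
$$K=\{Mx:\|x\|_1\le3\sqrt s\},\qquad r(a)=(I-P_K)(a+\tau\xi),\qquad \Psi(a)=\widetilde X^Tr(a).$$

**Step 3.** If $\tilde y=0$, return $0$. Otherwise put $x^{(0)}=0$ and $R_t=2^{1-t}\|\tilde y\|/\varepsilon$. For $t=0,\dots,J-1$, compute
$$x'=\Big(x^{(t)}+R_t\Psi\big((\tilde y-Ax^{(t)})/R_t\big)\Big)^{\{2s\}}.$$
Set $x^{(t+1)}=x'$ if $\|x'-x^{(t)}\|\le2R_t$, and $x^{(t+1)}=x^{(t)}$ otherwise.

**Step 4.** Return $\hat\gamma=x^{(J)}$ and $\hat\beta=N^{-1}\hat\gamma$.

---

Each iteration solves one $\ell_1$-constrained least squares problem, so the running time is polynomial. The proofs below tolerate an error $\varepsilon$ in computing $r$. The algorithm uses $s$, but needs no bound on the noise.

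When $V$ is the span of the centres, $M=0$ and (6) is the system produced by CRA. Our main interest is in the opposite choice, $V=\{0\}$.

## 4. Theoretical Recovery Guarantees for SCRA

We condition on $(M,N)$ and suppose that
$$m\ge4\varepsilon^{-5}(1+L)s\Lambda. \tag{7}$$
Put $\delta=\varepsilon/\tau=\varepsilon^2/b$. Condition (7) gives $b\sqrt{s\Lambda/m}\le\varepsilon^{5/2}$, that is,
$$s\Lambda\le\varepsilon\delta^2m. \tag{8}$$
Call an event *likely* if it fails with probability $O(e^{-\delta^2m})$.

We first compare $\widetilde X$ with a Gaussian matrix. The uniformity used here extends [7, Theorem 7].

**Lemma 2.** *There is a coupling of $\widetilde X$ with a normalized Gaussian matrix $G$ such that, for $E=\widetilde X-G$, it is likely that*
$$\max_{|S|\le4s}\sum_{i\in S}\|E_i\|^2\lesssim\delta^2,\qquad\text{and hence}\qquad [E]\lesssim\delta. \tag{9}$$

*Proof.* An orthogonal map of $H_i$, extended by the identity on $H_i^\perp$, preserves the law of $X_i$ and leaves $M_i$ and $N_{ii}$ unchanged. So, given $(M,N)$, the $\widetilde X_i$ are independent and uniform on the unit spheres of the $H_i$.

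Let $G_i=\chi_i\widetilde X_i+f_i$. Here $\chi_i\ge0$, the variable $m\chi_i^2$ is chi-squared with $\dim H_i$ degrees of freedom, and $f_i\sim N(0,(\Pi_H-\Pi_{H_i})/m)$, all drawn independently. Then $G$ is normalized Gaussian. Since $\dim H_i\in\{m-1,m\}$ and $\|E_i\|\le|\chi_i-1|+\|f_i\|$, concentration gives
$$\mathbb E\exp(c_0m\|E_i\|^2)\le2 \tag{10}$$
for an absolute $c_0>0$.

For a fixed $S$ of size $4s$, the sum in (9) therefore exceeds $2\delta^2/c_0$ with probability at most $2^{4s}e^{-2\delta^2m}$. There are at most $e^{4s\Lambda}$ such sets, and (8) completes the proof. ∎

The next estimate rests on Maurey's sampling argument. For the identity map it is a form of a bound of Bellec [2].

**Lemma 3.** *Let $\mathcal P=\operatorname{conv}\{\pm M_i\}$, where $\|M_i\|\le L$. For every 1-Lipschitz map $F$ and all $R,t>0$,*
$$w\big(F(R\mathcal P)\cap tB\big)\lesssim t\sqrt{s\Lambda}+RL\sqrt\Lambda.$$

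*Proof.* We may assume $M\ne0$ and, by rescaling $M$, that $R=1$. Let $\mathcal Q$ be the set of averages of $s$ points of $\{\pm M_i\}$, with repetition allowed. Then $\log|\mathcal Q|\le\log\binom{2p+s-1}{s}\le3s\Lambda$.

By sampling $s$ vertices independently, we can write each $x\in\mathcal P$ as the mean of a random $a\in\mathcal Q$ with $\mathbb E\|a-x\|^2\le L^2/s$. If $\|x\|\le t$, it follows that
$$\langle g,x\rangle\le\Big(t+\frac L{\sqrt s}\Big)\max_{a\in\mathcal Q\setminus\{0\}}\frac{|\langle g,a\rangle|}{\|a\|}.$$
This proves the lemma for the identity map.

The same sampling shows that the sets $\mathcal P_a=\mathcal P\cap(a+Ls^{-1/2}B)$, $a\in\mathcal Q$, cover $\mathcal P$. Since $\mathcal P_a-a\subset2\mathcal P\cap Ls^{-1/2}B$, the case just proved and Theorem 1(ii) give $w(F(\mathcal P_a))\lesssim L\sqrt\Lambda$. The support function of each nonempty $F(\mathcal P_a)\cap tB$ is $t$-Lipschitz. Theorem 1(i), applied to their maximum, gives the result. ∎

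We can now show that the residual retains the information needed about every sparse vector.

**Theorem 4.** *Let $M$ be any fixed matrix with $\|M_i\|\le L$, and assume (7). Let $G$ be normalized Gaussian and independent of $\xi$. It is likely that $[G]\le2$ and that the following holds for all $v\in\Sigma$, all $h$ with $\|h\|_1\le\varepsilon\sqrt s/b$, and all $e\in\mathbb R^m$. If $a=Gv+M(v+h)+e$, then*
$$\|r(a)\|\le2\tau+\|e\|,\qquad \|G^Tr(a)-v\|_\Sigma\lesssim\varepsilon+\|e\|. \tag{11}$$

*Proof.* By Theorem 1 and (8), it is likely that
$$[G]\le2,\qquad \big|\|\xi\|-1\big|\le\varepsilon,\qquad \sup_{x\in2K\cap2\tau B}|\langle\xi,x\rangle|\lesssim\varepsilon\tau. \tag{12}$$
For the last assertion, Lemma 3 bounds the mean by a constant times
$$(\tau+L)\sqrt{s\Lambda/m}\le\tau\delta+b\le2\varepsilon\tau,$$
and concentration adds $O(\tau\delta)$. Since $r$ is 1-Lipschitz, on (12) it suffices to treat $e=0$.

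*The main term.* Put
$$\zeta=Gv+\tau\xi,\qquad \nu^2=\|v\|^2+\tau^2,\qquad G'=G-\zeta v^T/\nu^2.$$
Then
$$G^Tr(a)=\frac{\langle\zeta,r(a)\rangle}{\nu^2}\,v+G'^Tr(a). \tag{13}$$
The point $\mu=M(v+h)$ lies in $K$, and $r(a)=\zeta-x$ with $x=P_K(\mu+\zeta)-\mu\in2K$. Since $P_K\mu=\mu$, both $x$ and $r(a)$ have norm at most $\|\zeta\|$.

Recall that $\varepsilon\tau\ge1$. On (12) we have $|\|\zeta\|-\tau|\le3\varepsilon\tau$, which proves the first inequality in (11). We also have
$$|\langle\zeta,x\rangle|\le\tau|\langle\xi,x\rangle|+4\tau\lesssim\varepsilon\tau^2.$$
Thus, on (12), the coefficient of $v$ in (13) is $1+O(\varepsilon)$ for all admissible $v$ and $h$.

*The remainder for one $v$.* Fix $v$, without conditioning on (12). The jointly Gaussian objects $G'$ and $\zeta$ are uncorrelated, hence independent. Moreover, $G'$ has the law of $m^{-1/2}\Gamma T_v$, where $\Gamma$ is standard Gaussian and $T_v=(I-vv^T/\nu^2)^{1/2}$ is a contraction.

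Condition on a value of $\zeta$ with $\|\zeta\|\le2\tau$. The set of possible residuals,
$$U=\{(I-P_K)(\zeta+Mv+Mh):\|h\|_1\le\varepsilon\sqrt s/b\},$$
is then a fixed subset of $2\tau B$. Theorem 1(ii)–(iv) and Lemma 3 give
$$\mathbb E\sup_{x\in U}\|G'^Tx\|_\Sigma\le\frac{w(U)+2\tau w(\Sigma)}{\sqrt m}\lesssim\Big(\tau+\frac{\varepsilon L}{b}\Big)\sqrt{\frac{s\Lambda}m}\le2\varepsilon.$$
The supremum is a $(2\tau/\sqrt m)$-Lipschitz function of $\Gamma$. It exceeds its mean by $4\tau\delta=4\varepsilon$ with probability at most $e^{-2\delta^2m}$. So the probability that (12) holds while (11) fails for this $v$ and some $h$ is at most $e^{-2\delta^2m}$.

*Passage to all $v$.* Fix a support $S$ of size $4s$, and let $M_S$ be the corresponding submatrix. The ellipsoid $(I+M_S^TM_S)^{1/2}B$ contains $B$. By comparing volumes, it has an $\varepsilon$-net of size at most
$$(3/\varepsilon)^{4s}\det(I+M_S^TM_S)^{1/2}\le(3/\varepsilon)^{4s}(1+L^2)^{2s},$$
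where we used the arithmetic–geometric mean inequality.

Taking all supports, we obtain $\mathcal N\subset\Sigma$ such that every $v\in\Sigma$ has some $v'\in\mathcal N$ with $v-v'\in\varepsilon\Sigma$ and $\|M(v-v')\|\le\varepsilon$. Since $1+L\le m/s\le p/s$, we have $\log|\mathcal N|\lesssim s\Lambda\log(1/\varepsilon)$. By (8), $|\mathcal N|\le e^{\delta^2m}$ for small $\varepsilon$.

A union bound shows that (11) is likely to hold throughout $\mathcal N$. Replacing $v$ by $v'$ changes $a$ by at most $3\varepsilon$, and so changes $G^Tr(a)-v$ by at most $7\varepsilon$ in $\|\cdot\|_\Sigma$. This proves (11) on $\Sigma$. ∎

The analysis of Step 3 is deterministic and uses only the following property.

**Definition 5.** A map $\Psi$ is a *proxy* for $A$ if
$$\|\Psi(A(v+h)+e)-v\|_\Sigma\le\tfrac14$$
whenever $v\in\Sigma$ and $\|e\|+\|h\|+b\|h\|_1/\sqrt s\le\varepsilon$.

**Proposition 6.** *If $\Psi$ is a proxy for $A$, then for all $\gamma$, $\tilde u$ and $J$,*
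$$\|\hat\gamma-\gamma\|\le\frac{11}{\varepsilon}\Big(\|\tilde u\|+\frac{2b\,\sigma_s(\gamma)_{\ell_1}}{\sqrt s}+2^{-J}\|\tilde y\|\Big).$$

*Proof.* Put $\bar\gamma=\gamma^{\{2s\}}$, $h=\gamma-\bar\gamma$ and $\eta=\|\tilde u\|+\|h\|+b\|h\|_1/\sqrt s$. We first claim that
$$\|\bar\gamma\|\le(\|\tilde y\|+\eta)/\varepsilon. \tag{14}$$
Otherwise, divide the identity $0=A(\bar\gamma+h)+(\tilde u-\tilde y)$ by $\|\bar\gamma\|$. The proxy property places $\Psi(0)$ within $1/4$ of $\bar\gamma/\|\bar\gamma\|$ in $\|\cdot\|_\Sigma$. It also places $\Psi(0)$ within $1/4$ of $0$, a contradiction.

Next suppose that $\|x^{(t)}-\bar\gamma\|\le R_t$ and $\eta\le\varepsilon R_t$. Let $f$ be the vector thresholded in Step 3. The proxy property with $v=(\bar\gamma-x^{(t)})/R_t$ gives $\|f-\bar\gamma\|_\Sigma\le R_t/4$. If $S$ is the union of the supports of $x'$ and $\bar\gamma$, then
$$\|x'-f_S\|\le\|\bar\gamma-f_S\|\le R_t/4.$$
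Hence $\|x'-\bar\gamma\|\le R_{t+1}$, and $x'$ is accepted.

If $\eta\le\|\tilde y\|$, then (14) starts this induction at $t=0$. It continues until the first $t$, if there is one, with $\varepsilon R_t<\eta$. All later steps together have length at most $4R_t$. So $\|\hat\gamma-\bar\gamma\|\le R_J+5\eta/\varepsilon$.

If $\eta>\|\tilde y\|$, then (14) gives $\|\hat\gamma-\bar\gamma\|\le4R_0+\|\bar\gamma\|\le10\eta/\varepsilon$.

In both cases we add $\|h\|\le\eta$ and bound $\eta$ using (4). ∎

Together these results give our main theorem.

**Theorem 7.** *Suppose that Assumptions 1 and 2 hold. Fix any subspace $V$ of codimension $m$, and condition on $(M,N)$. If*
$$m\ge C(1+L)\,s\log(ep/s),$$
*then with probability at least $1-\exp(-cm/b^2)\ge1-e^{-s\Lambda}$ the following hold simultaneously for all $\beta\in\mathbb R^p$, $u\in\mathbb R^n$ and $J\ge0$.*

(i) *With $\gamma=N\beta$,*
$$\|\hat\gamma-\gamma\|\le C\Big(\|u\|+\Big(\frac1{\sqrt s}+L\sqrt{\frac\Lambda m}\Big)\sigma_s(\gamma)_{\ell_1}+2^{-J}\|y\|\Big). \tag{15}$$

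(ii) *The error $\|\hat\beta-\beta\|$ is at most $\max_iN_{ii}^{-1}$ times the right side of (15).*

*Proof.* Work on the events of Lemma 2 and Theorem 4. For $v,h,e$ as in Definition 5, write
$$a=A(v+h)+e=Gv+M(v+h)+e',\qquad e'=Ev+\widetilde Xh+e.$$
By (4) and (9), $\|e'\|\lesssim\varepsilon$. Therefore
$$\|\Psi(a)-v\|_\Sigma\le\|G^Tr(a)-v\|_\Sigma+[E]\,\|r(a)\|\lesssim\varepsilon+\delta\tau=2\varepsilon.$$
For small $\varepsilon$, the map $\Psi$ is thus a proxy. Proposition 6 gives (i), and Step 4 gives (ii). The probability bound follows from $\delta^2m=\varepsilon^4m/b^2\ge s\Lambda/\varepsilon$. ∎

**Corollary 8.** *Let $0<\rho\le1$ and $n\ge C\rho^{-1}s\log(ep/s)$. Assume one of the following.*

(a) *$X$ follows the cap model, with any number of known centres and all radii at least $\rho$.*

(b) *$X=Z+\rho G$, where $Z$ is any known matrix with $\|Z_i\|\le2$ and $G$ is normalized Gaussian.*

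(c) *The rows of $\sqrt nX$ are independent $N(0,\Omega)$, where $\Omega$ is known, $\Omega_{ii}\le1$ and $\Omega\succeq\rho^2I$. Here the centres are sampled as described in the proof.*

*Then, with probability at least $1-3e^{-s\Lambda}$, SCRA with $V=\{0\}$ satisfies*
$$\|\hat\beta-\beta\|\le C\rho^{-1}\big(\|u\|+2^{-J}\|y\|\big)$$
*for all $s$-sparse $\beta$, all $u$ and all $J$.*

*Proof.* In (a), $N_{ii}=\sin\theta_i$. By (5), with probability at least $1-p2^{2-n}$, all $N_{ii}\ge\rho/2$ and hence $L\le2/\rho$. Apply Theorem 7.

In (b), take $Z_i/\|Z_i\|$ as the centre of column $i$, or any unit vector if $Z_i=0$. Both assumptions hold. Except with probability $O(pe^{-cn})$, all $N_{ii}=\rho\|\Pi_{H_i}G_i\|\ge\rho/2$ and all $\|X_i\|\le4$. Then $L\le8/\rho$, and Theorem 7 applies again.

In (c), $X$ has the law of $Z+\rho G$, where $Z$ is independent of $G$ and has independent $N(0,(\Omega-\rho^2I)/n)$ rows. Draw $Z$ from its conditional law given $X$, which is an explicit Gaussian law. Its columns have norm at most 2 except with probability $pe^{-n/2}$. Now condition on $Z$ and use (b). ∎

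**Remark 1.** If $V$ is the span of the centres, then $L=0$, $b=1$ and $m\ge n-q$. Theorem 7 then gives the sample size (2), the failure probability $e^{-c(n-q)}$ and both error bounds of [7, Theorem 10], up to constants and the vanishing term $2^{-J}\|y\|$. Together with Corollary 8(a), this proves (3).

**Remark 2.** The factor $\rho^{-1}$ multiplying $\|u\|$ is necessary. Two columns in a cap of radius $\rho<1$ are within $2\rho$ of each other, so noise of that size makes their coordinate vectors indistinguishable.

Like the theorem of [7], Theorem 7 takes the centres as given. For large, disjoint clusters they can be replaced by cluster means, even when $q$ far exceeds $n$. We change only the first step.

**Step 1′.** Put $m=n$, $N=\rho I$, $A=X/\rho$, $\tilde y=y$ and $L=2/\rho$. Join $i$ and $i'$ if $\|A_i-A_{i'}\|\le1.7$. Let $Q\in\mathbb R^{p\times p}$ average coordinates within each connected component. Use $AQ$ and $A(I-Q)$ in place of $M$ and $\widetilde X$.

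**Theorem 9.** *Suppose that $X$ follows the cap model with pairwise disjoint caps of a common angle $\Theta\le\pi/4$, each containing at least $Cs$ columns. Put $\rho=\sin\Theta$ and let $n\ge C\rho^{-1}s\log(ep/s)$. With probability at least $1-e^{-s\Lambda}$, SCRA with Step 1′ satisfies (15) for all $\beta,u,J$, with $\gamma=\rho\beta$. Its only inputs are $X,y,s,\rho,J$.*

*Proof.* Write $X_i=\cos\theta_i\,z_{j(i)}+\sin\theta_i\,\omega_i$, and couple $\omega_i$ with $G_i$ as in Lemma 2. Then $A=M^0+G+E$, where $M_i^0=\cot\Theta\,z_{j(i)}$ and $E$ has independent columns. Since $0\le\cos\theta_i-\cos\Theta\le\rho-\sin\theta_i$,
$$\|E_i\|\le\|\omega_i-G_i\|+2(1-\sin\theta_i/\rho).$$
By (5), the bound (10) holds with a smaller $c_0$. Hence (9) is likely.

*The clusters are found.* The distance $\|M_i^0-M^0_{i'}\|$ is zero within a cluster. By disjointness, it is at least $2\cos\Theta\ge\sqrt2$ between clusters. Concentration, (8) and (9) make it likely that, for all $i\ne i'$,
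$$\|A_i-A_{i'}\|=\big(\|M_i^0-M^0_{i'}\|^2+2\big)^{1/2}+O(\delta).$$
Since $\sqrt2<1.7<2$, Step 1′ then finds the true clusters. From now on, $Q$ denotes their deterministic averaging matrix.

*Reduction to Theorem 4.* Let $G''$ be an independent copy of $G$, and put
$$M=M^0+GQ=AQ-EQ,\qquad \widehat G=G(I-Q)+G''Q.$$
The matrix $\widehat G$ is normalized Gaussian and independent of $M$. Each column of $EQ$ averages at least $4s$ columns of $E$, so (9) bounds its norm by $O(\delta/\sqrt s)$. In particular, it is likely that all $\|M_i\|\le2/\rho$. We apply Theorem 4 to $(M,\widehat G)$, conditionally on each such $M$.

Write $Q=YY^T$, where the columns of $Y$ are the normalized cluster indicators. For $v\in\Sigma$, the vector $Y^Tv$ is $4s$-sparse. If all clusters have at least $4s/\varepsilon^2$ elements, then
$$\|Qv\|=\|Y^Tv\|\le\varepsilon.$$
Since $\widehat GY$ is normalized Gaussian, it is likely that $[\widehat GQ]\le2\varepsilon$.

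Now $A-M=\widehat G-\widehat GQ+E$. So each $a=A(v+h)+e$ as in Definition 5 equals $\widehat Gv+M(v+h)+e'$ with $\|e'\|\lesssim\varepsilon$. The residual $r=r(a)$ formed with the hull $K$ of $M$ therefore satisfies
$$\|r\|\lesssim\tau,\qquad \|\widehat G^Tr-v\|_\Sigma\lesssim\varepsilon.$$

*The estimated hull.* The algorithm instead forms the residual $\hat r$ with the hull $\widehat K$ of $AQ$. The Hausdorff distance $d$ between $K$ and $\widehat K$ is at most $3\sqrt s\max_i\|(EQ)_i\|\lesssim\delta$, and $\|\hat r\|\le\|r\|+d$.

Let $k$ and $\hat k$ be the projections of $a+\tau\xi$ onto the two sets. Since $\langle r,x-k\rangle\le0$ on $K$ and $\langle\hat r,x-\hat k\rangle\le0$ on $\widehat K$,
$$\|r-\hat r\|^2=\langle r,\hat k-k\rangle+\langle\hat r,k-\hat k\rangle\le d(\|r\|+\|\hat r\|)\lesssim\delta\tau=\varepsilon.$$

Finally, $\Psi(a)=(I-Q)(\widehat G+E)^T\hat r$. The matrix $Q$ is an average of permutation matrices, so it does not increase $\|\cdot\|_\Sigma$. Thus
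$$\|\Psi(a)-v\|_\Sigma\le2\|(\widehat G+E)^T\hat r-v\|_\Sigma+\|Qv\|\lesssim\sqrt\varepsilon.$$
So $\Psi$ is a proxy, and Proposition 6 completes the proof. ∎

## 5. Limits of Performance

### 5.1. Comparison with basis pursuit

We use the quotient property of Gaussian matrices, which goes back to Gluskin and Wojtaszczyk [6, Theorem 11.19]. If $G$ is an $n\times k$ normalized Gaussian matrix with $k\ge2n$, then with probability at least $1-e^{-cn}$ every $a\in\mathbb R^n$ equals $Gx$ for some $x$ with $\|x\|_1\le C\sqrt{n/\log(ek/n)}\,\|a\|$.

**Proposition 10.** *Consider the cap model with $q$ nonempty clusters, where $2n<q\le e^{n/4}$, with common radius $\rho<1$ and independent uniform centres. Let $\beta$ have $s/2$ entries $+1$ and $s/2$ entries $-1$, all in the first cluster. With probability at least $3/4-2e^{-cn}$, there is a $\beta'$ vanishing on the first cluster such that*
$$X\beta'=X\beta,\qquad \|\beta'\|_1\le C\rho\sqrt{sn/\log(q/n)}.$$
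*In particular, basis pursuit fails to recover $\beta$ if $n\le c\rho^{-2}s\log(q/n)$.*

*Proof.* Given $z_1$, the columns of the first cluster are independent unit vectors with a common mean of norm at least $\sqrt{1-\rho^2}$. The entries of $\beta$ sum to zero, so $\mathbb E\|X\beta\|^2\le s\rho^2$. Hence $\|X\beta\|\le2\rho\sqrt s$ with probability at least $3/4$.

Choose one column from every other cluster. These are independent and uniform on the sphere, so we can write them as $G_j/\|G_j\|$ with $G$ normalized Gaussian. All $\|G_j\|\le2$ except with probability $qe^{-n/2}$. Apply the quotient property to $a=X\beta$. ∎

Multiplying $X$ on the left by a preconditioner does not help, since $\beta'$ stays feasible. For small $\rho$ and $\log q\le cn$, these caps are disjoint with high probability. With large clusters, Theorem 9 therefore outperforms basis pursuit without being given the centres.

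**Remark 3.** The term involving $L$ in (15) cannot be avoided. The vector $v=\beta-\beta'$ satisfies $Xv=0$, $\|v\|\ge\sqrt s$ and $\sigma_s(v)_{\ell_1}\le\|\beta'\|_1$. Suppose a decoder has error at most $\kappa\,\sigma_s(x)_{\ell_1}$ on every noiseless input $Xx$. It must return $0$ on the input $0=Xv$, which forces $\kappa\ge c\rho^{-1}\sqrt{\log(q/n)/n}$. This matches (15) when $\log(q/n)$ is comparable to $\Lambda$.

### 5.2. A lower bound for low-degree polynomials

We give evidence that the factor $\rho^{-1}$ is optimal for efficient algorithms. The construction adapts the negatively spiked designs of [9] and of Buhai, Ding and Tiegel [4] to the case where the centres are revealed. The calculation follows the method surveyed in [11].

We observe $n$ triples $(\mathsf z,\mathsf g,\mathsf y)\in\mathbb R^p\times\mathbb R^p\times\mathbb R$. Under $\mathbb P_0$, all coordinates are independent $N(0,1)$. Under $\mathbb P_1$, we first draw $\beta$, equal to $s^{-1/2}$ on a uniformly random set of size $s$ and zero elsewhere. Given $\beta$, the triples are independent, with
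$$\mathsf z\sim N(0,I-(1-\rho)\beta\beta^T),\qquad \mathsf g\sim N(0,I),\qquad \mathsf y=\frac{\langle\mathsf z+\rho\mathsf g,\beta\rangle+\rho^2\mathsf e}{\sqrt{\rho+\rho^2+\rho^4}}.$$
Here $\mathsf e\sim N(0,1)$, and $\mathsf z,\mathsf g,\mathsf e$ are independent.

We first show that recovery in the cap model distinguishes the two laws. Suppose that $s\ge2$, $n\ge Cs\log p$ and $\rho\le c$, and let $p\to\infty$. Stack the samples and rescale them so that, under $\mathbb P_1$, we have $X=Z+\rho G$ with $G$ normalized Gaussian, and $y=X\beta+u$. With probability $1-o(1)$,
$$\|u\|\le2\rho^2,\qquad \|y\|\ge\sqrt\rho/2,\qquad [X]\lesssim1,\qquad \tfrac12\le\|X_i\|\le2,\qquad \sin\angle(X_i,Z_i)\ge\rho/2$$
for all $i$.

Given $Z$, the density of $X_i/\|X_i\|$ at $x$ is proportional to
$$\int_0^\infty t^{n-1}\exp\big(-n\|tx-Z_i\|^2/(2\rho^2)\big)\,dt,$$
which increases with $\langle x,Z_i\rangle$. This law is therefore a mixture of uniform laws on caps centred at $Z_i/\|Z_i\|$. Conditionally on those caps, the normalized columns follow the cap model with $q=p$. Each cap contains its column, so all radii are at least $\rho/2$ with probability $1-o(1)$.

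An algorithm with the guarantee of Corollary 8(a) at this sample size would thus yield, after rescaling and thresholding, an $s$-sparse $x$ with $\|x-\beta\|\le C\rho$. For small $\rho$, this gives $\|y-Xx\|\le\|y\|/2$. Under $\mathbb P_0$, the vector $y$ is independent of $X$, and a union bound over supports shows that no such $x$ exists with probability $1-o(1)$. The algorithm would therefore distinguish the two laws. Low-degree polynomials cannot do so.

**Theorem 11.** *Let $0<\rho<1$, $p\ge\max(s^4,C)$ and $s\le n\le s\log p/(32\rho)$. Every polynomial $f$ of the observations with degree $D\le s^2/n$ satisfies*
$$|\mathbb E_1f-\mathbb E_0f|\le Cp^{-1/8}\sqrt{\operatorname{Var}_0f}.$$

*Proof.* Let $h_a$ be the orthonormal Hermite polynomials of $\mathbb P_0$. By Cauchy–Schwarz, it suffices to prove
$$\sum_{1\le|a|\le D}(\mathbb E_1h_a)^2\lesssim p^{-1/4}. \tag{16}$$
Given $\beta$, one triple has covariance $I+F_\beta$, where $F_\beta=U_\beta WU_\beta^T$ and
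$$U_\beta=\begin{pmatrix}\beta&0&0\\0&\beta&0\\0&0&1\end{pmatrix},\qquad W=\begin{pmatrix}\rho-1&0&\alpha\\0&0&\alpha\\\alpha&\alpha&0\end{pmatrix},\qquad \alpha=\frac{\rho}{\sqrt{\rho+\rho^2+\rho^4}}\le\sqrt\rho.$$

By the Hermite generating function, the conditional mean $\mathbb E_\beta h_a$ vanishes for odd $|a|$ and is homogeneous of degree $|a|/2$ in $F_\beta$ otherwise. For small $t>0$, the $n$-sample likelihood ratios for the covariances $I+\sqrt tF_\beta$ and $I+\sqrt tF_{\beta'}$ have inner product $\det(I-tF_\beta F_{\beta'})^{-n/2}$ in $L^2(\mathbb P_0)$. By Parseval's identity, the coefficient of $t^d$ in this expression is
$$c_d(\beta,\beta')=\sum_{|a|=2d}\mathbb E_\beta h_a\,\mathbb E_{\beta'}h_a.$$
The left side of (16) is thus $\mathbb E\sum_{1\le d\le D/2}c_d(\beta,\beta')$, with $\beta,\beta'$ independent.

Let $k$ be the size of the overlap of their supports. Put $x=k/s$ and $\Delta=\operatorname{diag}(x,x,1)=U_\beta^TU_{\beta'}$. Then
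$$\det(I-tF_\beta F_{\beta'})=\prod_{j=1}^3(1-t\lambda_j^2),$$
where the $\lambda_j$ are the eigenvalues of $\Delta^{1/2}W\Delta^{1/2}$. The Frobenius norm of this matrix gives $\lambda_j^2\le\phi:=x^2+4\rho x$. Comparing with $(1-t\phi)^{-3n/2}$, we get $c_d\le(2n\phi)^d/d!$ for $d\le D/2\le n/2$. In particular, $k=0$ contributes nothing.

For $a_1,a_2\ge0$, the inequality $d!\le(D/2)^d$ gives
$$\sum_{d\le D/2}\frac{(a_1+a_2)^d}{d!}\le e^{a_2}\sum_{d\le D/2}\frac{(a_1D/2)^d}{(d!)^2}\le\exp\big(a_2+\sqrt{2a_1D}\big).$$
With $a_1=2nx^2$ and $a_2=8n\rho x$, the right side is at most $(e^2p^{1/4})^k$. An overlap of size $k$ has probability at most $(s^2/p)^k\le p^{-k/2}$. Summing $(e^2p^{-1/4})^k$ over $k\ge1$ proves (16). ∎

For example, take $p=s^4$ and $\rho=s^{-a}$ with $0<a<1$. At a constant fraction of the sample size in Corollary 8, polynomials of degree $s^{1-a}/\log p$ fail. This is a statement about polynomials. Its extension to all efficient algorithms rests on the low-degree conjecture and is not proved here.

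## 6. Conclusions and Future Work

Removing a convex hull of the centres frees the guarantee of [7] from its dependence on the number of clusters. The cost is a factor $\rho^{-1}$ in the sample size, where basis pursuit can require $\rho^{-2}$. The guarantee remains uniform over signals and noise.

Two questions are left open. Theorem 9 needs large, disjoint clusters of equal radius, and we do not know how far these conditions can be relaxed when the centres are unknown. Our proof also uses rotational symmetry to reach a Gaussian matrix, so an extension to general sub-Gaussian perturbations would need another argument.
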